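# Exciting Almost Periodic Linear Systems Using Finitely Many Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many input frequencies are needed to make the state of a linear system of order $n\ge2$ persistently exciting. The systems have one input and almost periodic coefficients, and they are exponentially stable and controllable on every interval. For constant coefficients $n$ frequencies suffice. Weiß conjectured that this remains true for time-varying coefficients if the amplitudes are generic. We show that the correct number is $2n-1$: any $2n-1$ frequencies suffice for generic amplitudes, whereas an explicit periodic system is not excited by a certain set of $2n-2$ frequencies, whatever the amplitudes. For $n\geq3$, every set of fewer than $\lfloor 3n/2\rfloor$ frequencies fails for some system. If only the input vector varies with time, $n$ frequencies do suffice.

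In discrete time the answer is quadratic. For systems that are controllable in $n$ steps from every starting time, the sharp number is $n^2-n+1$, and no choice of frequencies avoids quadratic growth.

## 1 Introduction

In [14] Weiß proposed an adaptive rule by which a recurrent neural network learns a periodic signal. The true weights are recovered if the vector of activations is persistently exciting (PE). To examine this condition he wrote the network along its orbit as a linear system with periodic coefficients, and asked which inputs give such a system a PE state.

For stable controllable time-invariant systems of order $n$ the answer is classical: the input must contain $n$ frequencies [2], [11]. See [1] for a recent account. Example 5.15 of [14] shows that special amplitudes can destroy this property when the coefficients vary. It is conjectured there that the bad amplitudes lie in finitely many proper subspaces, so that $n$ frequencies would still suffice generically. The general positive result of that paper, Theorem 5.27, gives no count of frequencies and requires the Floquet transformation of the system to be generic too.

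Mareels and Gevers [9] give sufficient conditions on the input for a class of time-varying systems. For periodic systems in discrete time, [8] uses an excitation condition whose order grows with the period. We know of no earlier sharp count that depends on $n$ alone.

In this paper we disprove the conjecture and determine that count. Section 2 formulates the problem. In Section 3 we show that the sharp number in continuous time is $2n-1$, with no genericity assumption on the system. We also find the sharp number for each constant system matrix. Section 4 gives the lower bound $\lfloor 3n/2\rfloor$ for arbitrarily chosen frequencies. In Section 5 we obtain the sharp number $n^2-n+1$ in discrete time, where [14] expected results parallel to the continuous case. All counterexamples are real.

## 2 Problem Formulation

We consider systems with real coefficients, scalar input and order $n\ge2$,

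$$\dot x=A(t)x+b(t)u, \tag{1}$$

and denote the transition matrix by $\Phi(t,s)$.

**Assumption 2.1** *The coefficients $A,b$ are continuous and almost periodic. There are $C,\gamma>0$ with $\|\Phi(t,s)\|\le Ce^{-\gamma(t-s)}$ for all $t\ge s$. The system is controllable on every nontrivial interval.*

This is the notion of controllability used in [14]. It means that no nonzero solution of $\dot\eta=-A^\top\eta$ satisfies $\eta^\top b=0$ on an interval. The assumption is preserved by a change of coordinates $x\mapsto P(t)x$ with $P,\dot P,P^{-1}$ almost periodic.

A *frequency set* is a finite nonempty set $\Omega=-\Omega\subset\mathbb R$. We write

$$L=|\Omega|,\qquad U_\Omega=\operatorname{span}_{\mathbb C}\{e^{i\omega t}:\omega\in\Omega\}.$$

Thus a sinusoid counts twice and a constant once, as in [2]. For $u\in U_\Omega$, system (1) has a unique solution $x_u$ that is bounded on $\mathbb R$. This *steady state* is almost periodic [5, Chapter 7] and linear in $u$.

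A bounded function $x$ is PE if there are $T_0,\epsilon_0>0$ with $\int_t^{t+T_0}xx^*\ge\epsilon_0 I$ for all $t$. An almost periodic function is PE iff its components are linearly independent [14, Lemmas 5.8 and 5.9]. Hence the set of bad inputs,

$$\mathcal B=\{u\in U_\Omega: x_u\text{ is not PE}\},$$

is the common zero set of the polynomials $u\mapsto\det[x_u(t_1),\dots,x_u(t_n)]$.

**Definition 2.2** *The set $\Omega$* fails *for a system if $\mathcal B=U_\Omega$. Otherwise it is* sufficient.

For a sufficient set the exciting inputs are open, dense and of full measure, both in $U_\Omega$ and among its real elements. The proofs of sufficiency below, including Lemmas 2.3 and 3.1, also apply to complex coefficients and nonsymmetric $\Omega$, which [14] allows.

For $c\in\mathbb C^n$ define a linear map on $U_\Omega$ by

$$\Lambda_cu=c^\top x_u(\cdot).$$

Then $\mathcal B=\bigcup_{c\ne0}\ker\Lambda_c$. We regard $c$ as a point of the complex projective space $\mathbb P^{n-1}$. The next lemma is a geometric form of the rank bound of Brešar and Šemrl for locally linearly dependent operators [3]; see also [12].

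**Lemma 2.3** *If $\Omega$ fails, there is an irreducible projective variety $Z\subset\mathbb P^{n-1}$, of some dimension $\rho\geq0$, such that $\operatorname{rank}\Lambda_c\le\min(\rho,L-1)$ for all $c\in Z$.*

**Proof:** The sets $Z_r=\{c:\operatorname{rank}\Lambda_c\le r\}$ are closed algebraic sets. The set

$$\{(c,u):u\neq0,\ \Lambda_cu=0\}$$

projects onto $U_\Omega\setminus\{0\}$, so it has dimension at least $L$. Its part over $Z_r\setminus Z_{r-1}$ has dimension at most $\dim Z_r+L-r$, and is empty for $r=L$. Hence $\dim Z_r\ge r$ for some $r\le L-1$. Take a component of $Z_r$ of maximal dimension. ∘

## 3 Sharp Number of Frequencies

We first bound the number of independent inputs that a single output can block.

**Lemma 3.1** *Under Assumption 2.1, for any order $n\geq1$, we have $\dim\ker\Lambda_c\le n-1$ for all $c\ne0$.*

**Proof:** Suppose $u_1,\dots,u_n\in\ker\Lambda_c$ are independent. Put

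$$\ell=(u_1,\dots,u_n),\qquad \beta=\Phi(0,t)b,\qquad Y=\Phi(0,t)[x_{u_1},\dots,x_{u_n}].$$

Then $\dot Y=\beta\ell$, and the square matrix $Y(t)$ is always singular. Choose an open interval on which $Y$ has constant rank. There its right and left kernels have $C^1$ bases. If $Yk=0$ and $q^\top Y=0$ for $C^1$ functions $k,q$, differentiation gives

$$Y\dot k=-\beta(\ell k),\qquad \dot q^\top Y=-(q^\top\beta)\ell,\qquad (q^\top\beta)(\ell k)=0. \tag{2}$$

Recall that a $C^1$ family of subspaces is constant if it contains the derivatives of all its sections.

Suppose $\ell k\equiv0$ for every such $k$. By the first equation in (2) the right kernel is constant. So $\ell k_0=0$ on an interval for a constant $k_0\ne0$. This contradicts the independence of the analytic functions $u_j$.

Otherwise some $\ell k$ is nonzero on a subinterval. There the third equation gives $q^\top\beta=0$ for every $q$, and the second shows that the left kernel is constant. So $q_0^\top\Phi(0,t)b(t)=0$ on an interval for a constant $q_0\ne0$. This contradicts controllability. ∘

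The counterexamples use homogeneous polynomials $F(\xi_1,\xi_2)$, called *forms*. Let $\nabla^{N-1}F$ be the column of the $N$ derivatives $\partial_1^{N-1-j}\partial_2^jF$, $0\le j<N$. These derivatives are linearly dependent when the degree of $F$ is small, a fact that underlies Sylvester's theory of catalecticants [7]. The following lemma lets us use them as state variables.

**Lemma 3.2** *Let $1\le N\le d+1$, and let $Q(\tau)=\exp(\tau\Gamma)$ for a real $2\times2$ matrix with $\Gamma e_1=e_2$. There is a real invertible matrix $P(\tau)$ such that, for every form $F$ of degree $d$ and $f(\tau)=F(Q(\tau)e_1)$,*

$$(\nabla^{N-1}F)(Q(\tau)e_1)=P(\tau)\,\big(f(\tau),f'(\tau),\dots,f^{(N-1)}(\tau)\big)^\top .$$

*The entries of $P$ and $P^{-1}$ are polynomials in those of $Q(\tau)$ and $Q(-\tau)$.*

**Proof:** Write $F=\sum a_j\xi_1^{d-j}\xi_2^j$. Since $d\ge N-1$, the entries of $(\nabla^{N-1}F)(e_1)$ are nonzero multiples of $a_0,\dots,a_{N-1}$. Since $Q(\tau)e_1=(1,\tau)^\top+O(\tau^2)$, the vector $(f(0),\dots,f^{(N-1)}(0))$ is an invertible triangular transform of the same coefficients. This defines $P(0)$.

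Now apply the identity at $0$ to $F\circ Q(\tau)$. This replaces $f$ by $f(\tau+\cdot)$. By the chain rule,

$$\nabla^{N-1}(F\circ Q)(e_1)=S(Q)\,(\nabla^{N-1}F)(Qe_1),$$

where $S(Q)$ is polynomial in $Q$ and has inverse $S(Q^{-1})$. Take $P(\tau)=S(Q(-\tau))P(0)$. ∘

Let $\Omega_L=\{-(L-1),-(L-3),\dots,L-1\}$, a frequency set with $L$ elements.

**Theorem 3.3**

1. *Under Assumption 2.1, $\dim\mathcal B\le2n-2$. In particular, every frequency set with $L\ge2n-1$ is sufficient.*
2. *For each $L\ge n$ there is a system satisfying Assumption 2.1, whose coefficients are $2\pi$-periodic trigonometric polynomials, such that for $\Omega=\Omega_L$*
$$\dim\mathcal B=\min(L,2n-2)$$
*and $\mathcal B$ lies in no finite union of proper subspaces. In particular, $\Omega_L$ fails for this system if $L\le2n-2$.*

**Proof:** 1. By Lemma 3.1, $\mathcal B$ is swept out by subspaces of dimension at most $n-1$, parametrized algebraically by $\mathbb P^{n-1}$. So its dimension is at most $2n-2$. (For a related dimension count see [13].)

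2. The map $F\mapsto f(t)=F(\cos t,\sin t)$ is an isomorphism from the forms of degree $L-1$ onto $U_\Omega$. With $D=d/dt$, so is the map

$$F\mapsto u=(D+1)^nf.$$

The vector $z=(f,\dots,f^{(n-1)})^\top$ is the steady state of the stable controllable system $\dot z=A_0z+e_nu$, where $A_0$ is the companion matrix of $(\lambda+1)^n$.

Apply Lemma 3.2 with $N=n$ and with $Q(t)$ the rotation by the angle $t$. Put

$$A=\dot PP^{-1}+PA_0P^{-1},\qquad b=Pe_n.$$

These are trigonometric polynomials and satisfy Assumption 2.1. The steady state is

$$x_u(t)=P(t)z(t)=(\nabla^{n-1}F)(\cos t,\sin t). \tag{3}$$

Its $n$ components come from forms of degree $L-n$, which make up a space of dimension $L-n+1$. If $L\le2n-2$ they are therefore dependent for every $u$, and $\mathcal B=U_\Omega$.

Now let $L\ge2n-1$, and consider

$$F=\sum_{j=1}^{n-1}\alpha_j(\xi_1+s_j\xi_2)^{L-1}.$$

All derivatives in (3) lie in the span of the $n-1$ forms $(\xi_1+s_j\xi_2)^{L-n}$, so the corresponding input is bad. For nonzero $\alpha_j$ and distinct $s_j$, the differential of $(\alpha,s)\mapsto F$ is, up to scaling, a confluent Vandermonde matrix of rank $2n-2$. Hence $\dim\mathcal B=2n-2$.

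Finally, the bad curve $s\mapsto(\xi_1+s\xi_2)^{L-1}$ meets each proper subspace in finitely many points. So finitely many proper subspaces cannot cover $\mathcal B$. ∘

**Example 3.4** *For $n=3$ and $L=4$ the input is any combination of $\cos t,\sin t,\cos3t,\sin3t$. This is one frequency more than a time-invariant system would need. Nevertheless, by (3) all three state components are combinations of $\cos t$ and $\sin t$. For every real input of this kind, the gradient law $\dot p=-x_ux_u^\top p$ has a nonzero constant parameter error as a solution.*

### 3.1 Floquet Coordinates

The system in Theorem 3.3 is time-invariant up to a periodic change of coordinates. That change is essential: if $A$ is constant, the count conjectured in [14] is valid.

**Theorem 3.5** *Let $A$ be a constant real Hurwitz matrix, and let $g$ be the largest geometric multiplicity of its eigenvalues. For every $b(t)$ satisfying Assumption 2.1, all frequency sets with $L\ge n-g+1$ are sufficient. If $g<n$, there is a periodic $b(t)$ satisfying Assumption 2.1 for which a set with $L=n-g$ fails.*

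**Proof:** Suppose $\Omega$ fails, and take $Z,\rho$ from Lemma 2.3. Let $E_0\subset\mathbb C^n$ be an eigenspace of $A^\top$ of dimension $g$. Choose a complete flag of $A^\top$-invariant subspaces through $E_0$, and let $E$ be its member of dimension $n-\rho$. The dimensions of $Z$ and $\mathbb P(E)$ add up to $n-1$, so these varieties share a point $c$.

Let $E_c\subset E$ be the cyclic subspace generated by $c$ under $A^\top$, and let $\mu=\dim E_c$. If the columns of $M$ are a basis of $E_c$, then $M^\top x$ is the state of a stable controllable system of order $\mu$. The function $c^\top x$ is an output of this system, so Lemma 3.1 gives

$$1\le\dim\ker\Lambda_c\le\mu-1.$$

Hence $c$ is not an eigenvector, which forces $E\supset E_0$. A cyclic subspace meets an eigenspace in dimension at most one, so $\mu+g-1\le n-\rho$. Therefore $L\le\rho+\mu-1\le n-g$.

For the converse, note that $A$ has $g$ nontrivial invariant factors. So there is a real $n\times g$ matrix $B$ with $(A,B)$ controllable. Choose $\omega>0$ larger than the diameter of the spectrum of $A$. Let the entries of $\phi$ be a real basis of $U_{\omega\Omega_g}$, and put $b=B\phi$.

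The exponents $-\lambda+ij\omega$, for eigenvalues $\lambda$ and integers $j$, are distinct. So if $\eta_0^\top e^{-At}B\phi(t)$ vanishes on an interval, then $\eta_0^\top e^{-At}B\equiv0$ and $\eta_0=0$. Thus the system is controllable.

For $u\in U_{\omega\Omega_{n-g}}$ the components of $bu$ lie in $U_{\omega\Omega_{n-1}}$. Since $A$ is constant, so do the $n$ components of $x_u$. This space has dimension $n-1$. ∘

**Remark 3.6** *In the last example $b$ has $K=g$ frequencies and $K+L=n$. So the condition $K+L\ge n$ in Corollary 5.23 of [14] does not suffice as stated.*

## 4 Arbitrary Frequency Sets

The failing sets in Theorem 3.3 are arithmetic progressions. One might hope that $n$ frequencies, or a few more, suffice if they are well chosen. We show that they do not.

The plan is to remove about $n/2$ frequencies by transmission zeros and to convert the rest into polynomials in an auxiliary signal $s(t)$. Lemma 3.2 then applies. The difficulty is to make the converter stable. For this we let $s$ oscillate rapidly with prescribed averages, an idea familiar from convex integration [6] and vibrational control [10].

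In this section a function is called *quasi-periodic* if it is a real analytic function on a torus, evaluated along a line. Such a function is analytic, and all its derivatives are almost periodic.

**Lemma 4.1** *Let $1,r_1,\dots,r_n$ be linearly independent real trigonometric polynomials, with arbitrary frequencies. There are a quasi-periodic function $s$ and a quasi-periodic system $\dot z=Az+bv$ satisfying Assumption 2.1 with the following properties.*

1. *The first $n-1$ equations are $\dot z_j=\dot s\,z_{j+1}$.*
2. *For each $v\in\operatorname{span}\{1,r_1,\dots,r_n\}$ there is a polynomial $G$ of degree at most $n$ such that the steady state is $z_j(t)=G^{(j-1)}(s(t))$, $1\le j\le n$.*

*If all $r_j$ have period $T$, then $s,A,b$ can be chosen with period $T$.*

**Proof:** Put $r=(1,r_1,\dots,r_n)$ and $h=(\dot r_1,\dots,\dot r_n)^\top$. Regard these as functions on a torus, and fix $\epsilon>0$ such that $\epsilon\sum|r_j|\le\frac12$ and $\epsilon\sum|h_j|\le\frac12$ on all of it. Let $C_j$ be the Chebyshev polynomials, $C_j(\cos\psi)=\cos j\psi$. Define

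$$k(s)=(1,\epsilon C_1(s),\dots,\epsilon C_n(s))^\top,\qquad w(t,\psi)=r(t)k(\cos\psi)\in[\tfrac12,\tfrac32].$$

*The system.* The entries of $k$ are a basis of the polynomials of degree at most $n$. Expanding $(\zeta-s)^n$ in this basis gives a linear isomorphism $a\mapsto G_a$ from $\mathbb R^{n+1}$ onto these polynomials with

$$G_{k(s)}(\zeta)=(\zeta-s)^n.$$

Define an $n\times(n+1)$ matrix $J(s)$ by

$$J(s)a=(G_a(s),\dots,G_a^{(n-1)}(s))^\top.$$

Its kernel is spanned by $k(s)$.

Let $s(t)=\cos\psi(t)$, with $\psi$ to be chosen below. Since $rk=w\ge\frac12$, the square matrix $M$ obtained by appending the row $r$ to $J$ is invertible. Its inverse is bounded by compactness. Define $[A\ \ b]=\dot JM^{-1}$, that is,

$$\dot J=AJ+br. \tag{4}$$

For constant $a$, the function $z=Ja$ is then a bounded solution with input $v=ra$. This gives property 2 once stability is known. For $j<n$, row $j$ of $\dot J$ is $\dot s$ times row $j+1$ of $J$, which gives property 1. Multiplying (4) by $k$ yields

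$$b=n!\,\dot s\,w^{-1}e_n. \tag{5}$$

*The homogeneous equation.* Let $\dot z=Az$, and define $a(t)=(a_0,\dots,a_n)^\top$ by $Ja=z$ and $ra=0$. By (4), $J\dot a=0$, so $\dot a$ is a multiple of $k$. Differentiating $ra=0$ gives $\dot a=-k(\dot ra)/w$. Thus $y=(a_1,\dots,a_n)^\top$ satisfies

$$\dot y=-\kappa(t,\psi(t))\,h(t)^\top y,\qquad \kappa_j(t,\psi)=\frac{\epsilon\cos j\psi}{w(t,\psi)}. \tag{6}$$

Since $a_0=-\sum_{j\geq1} r_ja_j$, the norms of $y$ and $z$ are uniformly equivalent. It suffices to stabilize (6).

*The choice of $\psi$.* Put

$$\delta(t,\psi)=\frac{w(t,\psi)}{\nu(t)}\Big(1+\epsilon\sum_jh_j(t)\cos j\psi\Big),$$

where $\nu(t)\in[\frac14,\frac94]$ makes the mean over $\psi$ equal to one. Let $\Psi(t,\cdot)$ be the inverse of $\psi\mapsto\int_0^\psi\delta(t,\xi)\,d\xi$, and set

$$\psi(t)=\Psi(t,\theta t),\qquad\theta>0.$$

The function $\Psi(t,\varphi)-\varphi$ has period $2\pi$ in $\varphi$. By the implicit function theorem it is analytic in $\varphi$ and the torus variables. Hence $s,A,b$ are quasi-periodic. They have period $T$ if the $r_j$ do and $\theta\in(2\pi/T)\mathbb Z$.

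Equation (6) now reads $\dot y=H(t,\theta t)y$, with $H(t,\varphi)=-\kappa(t,\Psi(t,\varphi))h(t)^\top$. Substituting $d\varphi=\delta\,d\psi$ and using the orthogonality of the cosines, we find that the mean of $H$ over $\varphi$ is

$$\bar H(t)=-\frac{\epsilon^2}{2\nu(t)}\,h(t)h(t)^\top.$$

The components of $h$ are independent, so $h/\sqrt\nu$ is PE. The equation $\dot y=-\phi\phi^\top y$ is exponentially stable for every bounded continuous PE function $\phi$ [11, Theorem 2.5.1]. Hence so is $\dot y=\bar Hy$.

The function $V(t,\varphi)=\int_0^\varphi(H(t,\xi)-\bar H(t))\,d\xi$ and its derivative $\partial_tV$ are bounded. The substitution $y=(I+\theta^{-1}V(t,\theta t))\tilde y$ turns (6) into

$$\dot{\tilde y}=(\bar H(t)+O(\theta^{-1}))\tilde y,$$

uniformly in $t$. By Gronwall's inequality this is exponentially stable for large $\theta$.

*Controllability.* For vector functions put $\mathcal Af=Af-\dot f$. Every adjoint solution $\eta$ satisfies

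$$\eta^\top\mathcal Af=-D(\eta^\top f). \tag{7}$$

By property 1 and (5), for $0\leq i<n$ the first $n-1-i$ entries of $\mathcal A^ib$ vanish and the next one is $n!\,\dot s^{\,i+1}/w$. So $b,\mathcal Ab,\dots,\mathcal A^{n-1}b$ is a basis wherever $\dot s\ne0$. Such points are dense, because $\psi$ is unbounded and so $s$ is a nonconstant analytic function. By (7), $\eta^\top b=0$ on an interval implies $\eta=0$. ∘

For a differential operator $R=\sum\alpha_j(t)D^j$ we write $R^*y=\sum(-D)^j(\alpha_jy)$.

**Lemma 4.2** *Let $n\ge3$, $m=\lfloor(n-3)/2\rfloor$ and $L<\lfloor3n/2\rfloor$. There is a differential operator $R$ of order at most $m$, with real coefficients in $U_{\Omega\cup\{0\}}$, such that:*

1. *The space $RU_\Omega+\mathbb C\cdot1$ has dimension at most $n+1$.*
2. *If $y$ is smooth, $R^*y=0$ on $\mathbb R$, and $y,\dot y\to0$ as $t\to-\infty$, then $y=0$.*

**Proof:** If $L\le n$, take the identity. Otherwise $\Omega$ has more than $m/2$ positive elements. Choose $\lfloor m/2\rfloor$ of them and put $q(D)=\prod_l(D^2+\omega_l^2)$. This operator maps $U_\Omega$ onto $U_{\Omega'}$, where $|\Omega'|=L-2\lfloor m/2\rfloor$. Its kernel consists of trigonometric polynomials, and these tend to zero at $-\infty$ only if they vanish. The bound on $L$ reads $L\le n+m$ for odd $n$ and $L\le n+m+1$ for even $n$.

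If $m$ is even, take $R=q(D)=R^*$. Either $|\Omega'|\le n$, or $|\Omega'|=n+1$ is odd and then $0\in\Omega'$. Both claims follow.

If $m$ is odd, then $|\Omega'|\le n+2$. Choose $0<\omega\in\Omega'$ and put

$$R=R_0\,q(D),\qquad R_0=\cos\omega t-\omega^{-1}(\sin\omega t)D.$$

Since $R_0\cos\omega t=1$ and $R_0\sin\omega t=0$, the first claim holds. In the second, $q(D)R_0^*y=0$ and the decay give $R_0^*y=0$. As

$$\omega(\sin\omega t)R_0^*y=D(y\sin^2\omega t),$$

the function $y\sin^2\omega t$ is constant. It vanishes at $t=0$, so $y=0$. ∘

**Theorem 4.3** *Let $n\ge3$. Every frequency set $\Omega$ with $L<\lfloor3n/2\rfloor$ fails for some analytic system of order $n$ satisfying Assumption 2.1. If $\Omega\subset(2\pi/T)\mathbb Z$, the system can be chosen with period $T$.*

**Proof:** Take $m$ and $R=\sum_{j\le m}\alpha_jD^j$ from Lemma 4.2. Choose independent real trigonometric polynomials $1,r_1,\dots,r_n$ whose span contains $RU_\Omega$, with period $T$ in the periodic case. Let $s,A,b$ be given by Lemma 4.1.

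For $u\in U_\Omega$ let $z$ be the steady state of $\dot z=Az+bRu$. We remove the derivatives of $u$ by putting

$$\tilde b=\sum_{j=0}^m\mathcal A^j(\alpha_jb),\qquad x=z-\sum_{j=1}^m\sum_{i=0}^{j-1}\mathcal A^{j-1-i}(\alpha_jb)\,u^{(i)}. \tag{8}$$

Because $(D-A)(fu^{(i)})=fu^{(i+1)}-(\mathcal Af)u^{(i)}$, the inner sums telescope under $D-A$. This gives $\dot x=Ax+\tilde bu$. Since $x$ is bounded, it is the steady state of the system $(A,\tilde b)$.

This system is controllable. Indeed, (7) gives $\eta^\top\tilde b=R^*(\eta^\top b)$ for every adjoint solution. If this vanishes on an interval, it vanishes on $\mathbb R$ by analyticity. By stability, $\eta(t)=\Phi(0,t)^\top\eta(0)$ tends to zero as $t\to-\infty$, and so do $\eta^\top b$ and its derivative. Lemma 4.2 gives $\eta^\top b=0$, and hence $\eta=0$.

Put $N=n-m$. By property 1 of Lemma 4.1, the vectors subtracted in (8) vanish in their first $N$ entries. Therefore

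$$(x_1,\dots,x_N)=(G(s),G'(s),\dots,G^{(N-1)}(s))$$

for a polynomial $G$ of degree at most $n$. Write $G(\tau)=F(1,\tau)$ with a form $F$ of degree $n$. Apply Lemma 3.2 with $Q(\tau)=\begin{bmatrix}1&0\\ \tau&1\end{bmatrix}$, and change coordinates by $\operatorname{diag}(P(s(t)),I_m)$. This transformation does not depend on $u$ and preserves Assumption 2.1.

The first $N$ new components are the entries of $(\nabla^{N-1}F)(1,s(t))$. They are polynomials in $s(t)$ of degree at most $n-N+1=m+1$. Since $m+2<n-m=N$, they are dependent for every $u$. ∘

**Remark 4.4** *For periodic systems these examples require resonance. Let (1) have period $T$, and let $u$ consist of $n$ exponentials with nonzero amplitudes whose frequencies are pairwise incongruent modulo $2\pi/T$. Their responses have disjoint spectra. So $\Lambda_cu=0$ would put all $n$ exponentials into $\ker\Lambda_c$, and by Lemma 3.1 the state must be PE. The application in [14] is resonant, since the coefficients and the input come from the same periodic orbit.*

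## 5 Discrete Time

We now consider

$$x(t+1)=A(t)x(t)+b(t)u(t),\qquad t\in\mathbb Z, \tag{9}$$

with frequency sets $\Omega=-\Omega\subset\mathbb R/2\pi\mathbb Z$. For $s<t$ put $\beta(t,s)=A(t-1)\cdots A(s+1)b(s)$.

**Assumption 5.1** *System (9) is almost periodic and exponentially stable. For every $t$ the vectors $\beta(t,t-n),\dots,\beta(t,t-1)$ form a basis.*

The last condition is controllability on every interval of the shortest possible length. For constant coefficients it is ordinary controllability. Definition 2.2 and Lemma 2.3 carry over unchanged.

**Theorem 5.2** *Under Assumption 5.1, every frequency set with $L\ge n^2-n+1$ is sufficient.*

**Proof:** Suppose $\Omega$ fails. Take $Z,\rho$ from Lemma 2.3 and put $m=n-\rho\ge1$. For each $t$, the points $c$ that annihilate $\beta(t,t-m),\dots,\beta(t,t-1)$ form a projective subspace of dimension $\rho-1$. Countably many such subspaces cannot cover the complex variety $Z$ of dimension $\rho$. So there is $c\in Z$ for which

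$$d(t):=\max\{s<t:c^\top\beta(t,s)\ne0\}\ge t-m\qquad\text{for all }t. \tag{10}$$

The function $d$ is not constant. After a shift of time we may assume $d(0)\ne d(1)$.

On the space $\mathbb C^{n+L}$ of sequences $v(-n),\dots,v(L-1)$ consider the functionals

$$\lambda_t(v)=\sum_{s=-n}^{t-1}c^\top\beta(t,s)v(s),\qquad0\le t\le L.$$

We estimate the dimension of their span in two ways.

Given $u\in U_\Omega$, put $v(s)=u(s)$ for $s\ge0$, and determine the other $n$ entries by

$$\sum_{s=-n}^{-1}\beta(0,s)v(s)=x_u(0).$$

Then $\lambda_t(v)=c^\top x_u(t)$. The linear map $u\mapsto v$ is injective by the Vandermonde determinant, so its image has codimension $n$. On this image the $\lambda_t$ span a space of dimension at most $\operatorname{rank}\Lambda_c\le\rho$. Hence on $\mathbb C^{n+L}$ they span a space of dimension at most $n+\rho$.

On the other hand, the last nonzero coefficient of $\lambda_t$ has index $d(t)$. So functionals with distinct values of $d$ are independent. Let $j=\lfloor(L-1)/m\rfloor$. By (10), $d(t+m)\ge t>d(t)$ for all $t$, and $d(1+m)\ge1>d(0)$. Thus the $j+2$ times

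$$0,\ 1,\ 1+m,\ \dots,\ 1+jm$$

have distinct values of $d$.

It follows that $j+2\le n+\rho$, and therefore

$$L\le(j+1)m\le(n+\rho-1)(n-\rho)=n^2-n-\rho(\rho-1)\le n^2-n.$$

This proves the theorem. ∘

The matching example uses a device from multirate signal processing [4]: a filter of length about $n^2$ whose output is needed only every $n$ steps can be realized with $n$ accumulators. We take a filter that annihilates the input, and show that controllability can be retained.

**Theorem 5.3** *In each of the following cases there is a real periodic system (9) of order $n$, with invertible $A(t)$ and satisfying Assumption 5.1, such that the first component of $x_u$ vanishes identically for all $u\in U_\Omega$.*

1. *$L=n^2-n$ and $\Omega=\{\pm\omega_1,\dots,\pm\omega_{L/2}\}$, where $(\omega_l)$ belongs to a certain open subset of full measure of $(0,\pi)^{L/2}$.*
2. *$\Omega$ is any frequency set with $2L\le(n-1)^2+1$.*

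**Proof:** Put $K=n^2-n$. Call a real polynomial $q(z)=\sum q_sz^s$ *admissible* if it has degree at most $K$ and vanishes at $e^{i\omega}$ for all $\omega\in\Omega$. We set $q_s=0$ outside $0\le s\le K$.

For admissible $q^{(0)},\dots,q^{(n-1)}$ consider the $n$ equations

$$y_j(t+1)=\tfrac12y_j(t)+2^{-s}q^{(j)}_s\,u(t),\qquad s=(t-jn)\bmod n^2, \tag{11}$$

where $0\leq s<n^2$. A cycle of equation $j$ starts at each time $t_1\equiv jn \pmod{n^2}$. For $u\in U_\Omega$ and $t>t_1+K$, this cycle contributes

$$2^{-(t-1-t_1)}\sum_{s=0}^Kq^{(j)}_su(t_1+s)=0$$

to $y_j(t)$. So in the steady state $y_j(t)=0$ for $t\equiv jn-n+1,\dots,jn\pmod{n^2}$, that is, whenever $\lceil t/n\rceil\equiv j\pmod n$. Define

$$x_i(t)=y_{(\lceil t/n\rceil+i-1)\bmod n}(t),\qquad 1\le i\le n.$$

This is the state of a periodic system in which $2A(t)$ is a permutation matrix. The system is exponentially stable, and $x_1\equiv0$.

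It remains to make (11) controllable on each window $t,\dots,t+n-1$. The coefficient blocks of successive cycles are separated by $n-1$ zeros, so a window meets only one block of each equation. Let $t\equiv-r\pmod n$ with $0\le r<n$. After transposition, reordering, and scaling of rows and columns by powers of two, the controllability matrix of the window is

$$\big[\,q^{(\pi(k))}_{kn+i-r}\,\big]_{i,k=0}^{n-1}, \tag{12}$$

where $\pi$ is a cyclic permutation depending on $t$.

*Case 1.* Take all $q^{(j)}$ equal to

$$q(z)=\prod_{l=1}^{K/2}(z^2-2\gamma_lz+1),\qquad\gamma_l=\cos\omega_l.$$

The determinants of (12) are polynomials in the $\gamma_l$, and it suffices to show that none vanishes identically. With complex $\gamma_l$ the product represents every monic polynomial of degree $K$ satisfying $q_s=q_{K-s}$. One such polynomial is

$$\sum_{k=0}^{n-1}z^{kn}+\sum_{a=1}^{n-1}z^{(a-1)n+a}.$$

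For this polynomial, row $r$ of (12) consists of ones. The rows $i>r$ are the unit vectors with indices $0,\dots,n-2-r$. The rows $i<r$ are the unit vectors with indices $n-r,\dots,n-1$. Hence the determinant is $\pm1$ for every $r$.

*Case 2.* Removing $n$ consecutive integers from $\{0,\dots,K\}$ leaves at most two runs, of total length at least $(n-1)^2\ge2L-1$. One run therefore contains $L$ consecutive indices. By the Vandermonde determinant, the coefficients at these indices can be chosen uniquely to make $q$ admissible, whatever the other real coefficients are. The solution is real because $\Omega=-\Omega$.

The columns of (12) belong to different polynomials. So, for a fixed window, all entries with index in $[0,K]$ can be prescribed freely. These include the antidiagonal, whose indices are $(k+1)(n-1)-r$. Hence each of the $n^2$ determinants is a nonzero polynomial on the real vector space of admissible tuples. Choose a tuple at which none of them vanishes. ∘

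**Remark 5.4** *Case 1 shows that Theorem 5.2 is sharp. Its open set contains tuples of rational multiples of $2\pi$, so sharpness persists when the input and the system are required to have a common period.*

## 6 Conclusions

Under Assumptions 2.1 and 5.1, and for generic amplitudes, the classical count of $n$ frequencies must be replaced by $2n-1$ in continuous time and by $n^2-n+1$ in discrete time. Both numbers are sharp, and neither depends on the period or on the speed of variation. In continuous time the count conjectured in [14] does hold when the system matrix is constant.

These sharp numbers refer to guarantees that hold for all frequency sets. For the best single set we have bounds only. The smallest set that is sufficient for all systems has between $\lfloor3n/2\rfloor$ and $2n-1$ elements in continuous time ($n\ge3$). In discrete time it has more than $((n-1)^2+1)/2$ and at most $n^2-n+1$ elements.

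Our results show how far the linear theory in [14] can be taken from stability and controllability alone. They do not decide the independence condition for the nonlinear network of that paper, whose associated linear system itself depends on the signal.

## A Notation and Abbreviations

| Symbol | Meaning |
|---|---|
| $\mathcal B$ | inputs in $U_\Omega$ whose steady state is not PE |
| $D$ | derivative with respect to time |
| $L$ | number of elements of $\Omega$ |
| $\Lambda_c$ | the map $u\mapsto c^\top x_u$ |
| $\Omega_L$ | $\{-(L-1),-(L-3),\dots,L-1\}$ |
| PE | persistently exciting |
| $U_\Omega$ | complex span of $e^{i\omega t}$, $\omega\in\Omega$ |
| $x_u$ | steady state for the input $u$ |
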